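\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rh}{\mathrm{h}}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf How much structure can reduce the mixed and componentwise condition numbers of symmetric algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
The structured mixed and componentwise condition numbers of Diao, Liu and Qiao for symmetric algebraic Riccati equations never exceed the unstructured ones. This paper determines how much smaller they can be, in continuous and in discrete time, under the usual semidefiniteness, stabilizability and detectability assumptions. For real equations of order $n$, the largest factor by which symmetry of the perturbations reduces the mixed condition number is $(1+o(1))\sqrt{n/2}$. If the perturbed coefficients must also remain semidefinite, the largest further reduction is again $(1+o(1))\sqrt{n/2}$, yet the largest total reduction is only $(1+o(1))\sqrt{2n}$. For complex perturbations bounded in modulus, Hermitian symmetry alone gains at most $\pi/2$, and this constant is optimal. In contrast, two gains are unbounded in a fixed dimension: that of real symmetry for the componentwise condition number, and that of separating real and imaginary parts for the mixed condition number.
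\end{quote}

{\small {\bf Keywords:} Symmetric algebraic Riccati equation, structured perturbation, mixed condition number, componentwise condition number, conference matrix.}

\section{Introduction}

Linear-quadratic control leads to the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{care}
Q+A^HX+XA-XGX=0
\end{equation}
and to the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X-A^HX(I+GX)^{-1}A-Q=0 .
\end{equation}
Here all matrices are $n\times n$, and $G,Q$ are Hermitian positive semidefinite (p.s.d.). An equation is called real if $A,G,Q$ are real.

We call a matrix stable if its eigenvalues lie in the open left half plane (for the CARE) or in the open unit disk (for the DARE). We always assume that $(A,G)$ is stabilizable and $(A,Q)$ is detectable in the corresponding sense. Both conditions hold if $A$ is stable. The equation then has exactly one p.s.d.\ solution $X$, and the closed-loop matrix, $F=A-GX$ or $F=(I+GX)^{-1}A$ respectively, is stable \cite{LR}. So that relative errors make sense, we also assume $X\ne0$. Data with all these properties are called \emph{admissible}.

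The normwise sensitivity of $X$ has been studied at length; see \cite{Byers,KH,Sun}, and \cite{NBS} for recent perturbation bounds. Zhou et al.\ \cite{Zhou} obtained the mixed and componentwise condition numbers, in the sense of \cite{GK}, of the real equations under general real perturbations. We denote them by $m_\ru$ and $c_\ru$. Diao, Liu and Qiao \cite{DLQ} restricted the perturbations in three ways: $G$ and $Q$ stay Hermitian, they stay p.s.d., and the real and imaginary parts of each entry are perturbed separately. For real data we write $m_+,c_+$ for the condition numbers so defined. We write $m_\rs,c_\rs$ for the explicit expressions in \cite[Corollaries 1 and 2]{DLQ}, which account for symmetry but not for semidefiniteness. Thus
\[
m_+\le m_\rs\le m_\ru,\qquad c_+\le c_\rs\le c_\ru ,
\]
and the first inequality in each chain is an equality when $G$ and $Q$ are positive definite. It is remarked in \cite[Section 3]{DLQ} that the structured and unstructured values are comparable in experiments. To our knowledge, neither a reverse inequality nor an example with a large gap has been published.

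The corresponding question for linear systems is older. Higham and Higham \cite{HH} introduced structured componentwise condition numbers, and Rump \cite{Rump} constructed symmetric systems of fixed order for which the gain from symmetry is arbitrarily large.

In this paper we find the worst case for Riccati equations. Let $m_\C,c_\C$ refer to complex perturbations whose entries are bounded in modulus, and let $m_\rh,c_\rh$ refer to those among them that keep $G$ and $Q$ Hermitian. As in the expressions of \cite{DLQ}, componentwise condition numbers ignore the zero entries of $X$. For admissible data, and for each of \eqref{care} and \eqref{dare}, we prove the following.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
data & ratio & bound for every $n$ & supremum over data of order $n$\\
\hline\hline
real & $m_\ru/m_\rs$ & $1+\sqrt{(n+1)/2}$ & $(1+o(1))\sqrt{n/2}$\\
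real & $m_\rs/m_+$, $c_\rs/c_+$ & $1+\sqrt{n/2}$ & $(1+o(1))\sqrt{n/2}$\\
real & $m_\ru/m_+$ & $1+\sqrt{2(n+1)}$ & $(1+o(1))\sqrt{2n}$\\
complex & $m_\C/m_\rh$, $c_\C/c_\rh$ & $\pi/2$ & $\pi/2-o(1)$\\
real & $c_\ru/c_\rs$ & none & $\infty$ if $n\ge2$ (CARE), $n\ge3$ (DARE)\\
real & $m_\rh/m_\rs$ & none & $\infty$ if $n\ge2$ (CARE), $n\ge5$ (DARE)\\
\hline
\end{tabular}
\end{center}

The first and third rows are lower bounds for the structured mixed condition numbers. To leading order, the third factor is the sum of the first two, not their product. The second row shows that for singular $G$ and $Q$ the expressions of \cite{DLQ} are in general only upper bounds for the quantities defined there, and it gives the largest possible overestimate. The last row measures the effect of separating real and imaginary parts, since for real data this separation forces the perturbations to be real.

The following notation is used.
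\begin{itemize}
\item $e_i$ is the $i$th unit vector, $\one$ is the vector of ones, $E=\one\one^T$, and $\bfi=\sqrt{-1}$.
\item $|M|$ and $\le$ are taken entrywise; $M\succeq0$ ($M\succ0$) stands for p.s.d.\ (positive definite).
\item $M\circ N$ is the entrywise product. By Schur's theorem it is p.s.d.\ if $M$ and $N$ are. For real matrices, $\langle M,N\rangle=\sum_{k,l}M_{kl}N_{kl}$.
\item $\|M\|_{\max}=\max_{k,l}|M_{kl}|$ and $\|M\|_{\rm sum}=\sum_{k,l}|M_{kl}|$.
\item $\int f$ means $\int_0^\infty f(t)\,dt$ for the CARE and $\sum_{t=0}^\infty f(t)$ for the DARE.
\end{itemize}

Section~\ref{secdef} puts the condition numbers of both equations in a common form. The bounds are proved in Section~\ref{secbound} and their sharpness in Section~\ref{secsharp}. Section~\ref{secex} contains the examples with unbounded ratios, and Section~\ref{secend} some closing comments.

\section{Structured Mixed and Componentwise Condition Numbers}\label{secdef}

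Let $\Delta=(\Delta A,\Delta G,\Delta Q)$ be an arbitrary triple of matrices. Because $F$ is stable, the implicit function theorem shows that for small real $\epsilon$ the equation with data $(A,G,Q)+\epsilon\Delta$ has a unique solution near $X$. This solution is $X+\epsilon\D(\Delta)+O(\epsilon^2)$, uniformly for bounded $\Delta$, where $\D$ is real-linear. We first recall the standard equations for $D=\D(\Delta)$; see \cite{DLQ,Sun}.

\subsection{CARE and DARE}

For the CARE, differentiation gives
\[
F^HD+DF=-(\Delta Q-X\Delta GX+X\Delta A+\Delta A^HX),
\]
and we set $x_i(t)=e^{tF}e_i$ and $p_i(t)=Xx_i(t)$. For the DARE it gives
\[
D-F^HDF=\Delta Q-F^HX\Delta GXF+F^HX\Delta A+\Delta A^HXF,
\]
and we set $x_i(t)=F^te_i$ and $p_i(t)=Xx_i(t+1)$. In both cases the $(i,j)$ entry of $D$ is
\begin{equation}\label{der}
\D_{ij}(\Delta)=\int\big(x_i^H\Delta Q\,x_j-p_i^H\Delta G\,p_j+p_i^H\Delta A\,x_j+x_i^H\Delta A^Hp_j\big).
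\end{equation}

\subsection{Classes of perturbations}

Define
\begin{align*}
\B_\C&=\{\Delta:\ |\Delta A|\le|A|,\ |\Delta G|\le|G|,\ |\Delta Q|\le|Q|\},\\
\B_\rh&=\{\Delta\in\B_\C:\ \Delta G,\Delta Q\text{ are Hermitian}\},
\end{align*}
and, for real data,
\begin{align*}
\B_\ru&=\{\Delta\in\B_\C:\ \Delta\text{ is real}\},\qquad \B_\rs=\B_\ru\cap\B_\rh,\\
\B_+&=\{\Delta\in\B_\rs:\ v^T\Delta Gv\ge0\text{ for }v\in\ker G,\ \ v^T\Delta Qv\ge0\text{ for }v\in\ker Q\}.
\end{align*}
For each of the five classes $\B_\star$ put
\begin{equation}\label{def}
d^\star_{ij}=\max_{\Delta\in\B_\star}|\D_{ij}(\Delta)|,\qquad
m_\star=\frac{\max_{i,j}d^\star_{ij}}{\|X\|_{\max}},\qquad
c_\star=\max_{X_{ij}\ne0}\frac{d^\star_{ij}}{|X_{ij}|}.
\end{equation}
For $\star=\ru$ and $\star=\rs$ we are maximizing a real linear form over a box, and the results are the expressions of \cite{Zhou} and \cite{DLQ} respectively. The class $\B_+$ corresponds to the definitions of \cite{DLQ}, as the next lemma shows.

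\begin{lemma}\label{lemcone}
For real data, let $\mathcal F_\epsilon$ be the set of $\Delta\in\B_\rs$ with $G+\epsilon\Delta G\succeq0$ and $Q+\epsilon\Delta Q\succeq0$. Let $\Delta X$ be the change in the solution caused by $\epsilon\Delta$. Then
\[
\lim_{\epsilon\downarrow0}\ \sup_{\Delta\in\mathcal F_\epsilon}|\Delta X_{ij}|/\epsilon=d^+_{ij}.
\]
\end{lemma}
\pf By convexity the sets $\mathcal F_\epsilon$ grow as $\epsilon$ decreases, and they lie in $\B_+$. It suffices to show that their union is dense in $\B_+$. Let $\Delta\in\B_+$ and $0<\eta<1$, and replace $\Delta Q$ by $\Delta Q'=(1-\eta)\Delta Q+\eta\,I\circ Q$. Then $|\Delta Q'|\le|Q|$. Delete the zero rows and columns of $Q$, where $\Delta Q'$ vanishes too. Now $I\circ Q\succ0$, so $\Delta Q'$ is positive definite on $\ker Q$. Taking a Schur complement shows that $Q+\epsilon\Delta Q'\succ0$ for small $\epsilon>0$. Treat $\Delta G$ in the same way and let $\eta\to0$. \qed

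We shall make repeated use of diagonal scaling. If $S=\Diag(s_1,\dots,s_n)\succ0$, the data $(S^{-1}AS,\,S^{-1}GS^{-1},\,SQS)$ have the solution $SXS$. The same transformation carries each class of perturbations onto the corresponding class for the new data. Hence
\begin{equation}\label{scale}
d^\star_{ij}\quad\text{is replaced by}\quad s_is_j\,d^\star_{ij}.
\end{equation}
Differentiating at $S=I$, we obtain for every real diagonal $T$
\begin{equation}\label{inv}
\D(AT-TA,\ -TG-GT,\ TQ+QT)=TX+XT .
\end{equation}
In particular $\D(0,-G,Q)=X$, so all the condition numbers in \eqref{def} are at least $1$.

\section{Bounds for the Ratios of the Condition Numbers}\label{secbound}

\subsection{Real case}

Let the data be real, and put
\[
M^{ij}=Q\circ\int x_ix_j^T,\qquad N^{ij}=G\circ\int p_ip_j^T .
\]
The matrices $M^{jj}$ and $N^{jj}$ are p.s.d. By \eqref{der}, for real matrices $\Theta$ and $\Phi$,
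\begin{equation}\label{mult}
\D_{ij}(0,\,-\Phi\circ G,\ \Theta\circ Q)=\langle\Theta,M^{ij}\rangle+\langle\Phi,N^{ij}\rangle .
\end{equation}
We shall control the unstructured sensitivity of $X_{ij}$ by the structured sensitivities of $X_{ij}$, $X_{ii}$ and $X_{jj}$. For this we need two functions of a p.s.d.\ matrix:
\[
\sigma(M)=\max_{z\in\{-1,1\}^n}z^TMz,\qquad \tau_j(M)=M_{jj}+2\sum_{l\ne j}M_{ll}.
\]
The factor $2$ in $\tau_j$ is what makes our constants sharp. It is obtained by perturbing $A$ together with $G$ and $Q$.

\begin{lemma}\label{lemdiag}
For every $j$, and for both $f=\sigma$ and $f=\tau_j$,
\[
f(M^{jj})+f(N^{jj})\le d^\rs_{jj},\qquad \max\{f(M^{jj}),f(N^{jj})\}\le d^+_{jj}.
\]
\end{lemma}
\pf Write $M=M^{jj}$ and $N=N^{jj}$. Let $z$ and $w$ be sign vectors attaining $\sigma(M)$ and $\sigma(N)$. In \eqref{mult}, the choice $(\Theta,\Phi)=(zz^T,ww^T)$ gives a perturbation in $\B_\rs$. The choices $(zz^T,0)$ and $(0,-ww^T)$ give perturbations in $\B_+$. This proves the claims for $\sigma$.

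For $\tau_j$, let
\[
T=e_je_j^T-\tfrac12I,\qquad g=\one-e_j,\qquad \Gamma=TE+ET=e_je_j^T-gg^T,\qquad \Lambda=2I-E,
\]
and $\Delta A=AT-TA$. Then $|\Delta A|\le|A|$, and all entries of $\Gamma$ and $\Lambda$ lie in $[-1,1]$. Applying \eqref{inv} to $\frac12I$ and to $T$, and using \eqref{mult}, we find
\[
\langle E,M+N\rangle=X_{jj}=\D_{jj}(\Delta A,0,0)+\langle\Gamma,M+N\rangle .
\]
Therefore
\begin{equation}\label{key}
\D_{jj}(\Delta A,\,-\Phi\circ G,\ \Theta\circ Q)=\langle E-\Gamma+\Theta,M\rangle+\langle E-\Gamma+\Phi,N\rangle .
\end{equation}
For $\Theta=\Lambda$, the first term on the right is
\[
\langle 2I-e_je_j^T+gg^T,M\rangle=\tau_j(M)+g^TMg\ge\tau_j(M).
\]
For $\Theta=\Gamma$ it is $\one^TM\one\ge0$. The second term behaves in the same way. Thus $\Theta=\Phi=\Lambda$ gives $\tau_j(M)+\tau_j(N)\le d^\rs_{jj}$.

On $\ker Q$, the quadratic form of $\Lambda\circ Q=2I\circ Q-Q$ is nonnegative, and that of $\Gamma\circ Q=TQ+QT$ is zero. The same holds for $G$. So for $(\Theta,\Phi)=(\Lambda,\Gamma)$ the perturbation in \eqref{key} lies in $\B_+$, which gives $\tau_j(M)\le d^+_{jj}$. For $(\Theta,\Phi)=(\Gamma,\Lambda)$ its negative lies in $\B_+$, which gives $\tau_j(N)\le d^+_{jj}$. \qed

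\begin{theorem}\label{thmsym}
For the real CARE and the real DARE with admissible data, and for all $i,j$,
\[
d^\ru_{ij}\le d^\rs_{ij}+\sqrt{\tfrac{n+1}{2}\,d^\rs_{ii}d^\rs_{jj}},\qquad
d^\ru_{ij}\le d^+_{ij}+\sqrt{2(n+1)\,d^+_{ii}d^+_{jj}} .
\]
Consequently,
\[
m_\rs\ge\frac{m_\ru}{1+\sqrt{(n+1)/2}},\qquad m_+\ge\frac{m_\ru}{1+\sqrt{2(n+1)}} .
\]
\end{theorem}
\pf Every real $(\Delta A,0,0)$ with $|\Delta A|\le|A|$ lies in $\B_+$. So \eqref{mult} yields
\begin{equation}\label{split}
d^\ru_{ij}\le d^+_{ij}+\|M^{ij}\|_{\rm sum}+\|N^{ij}\|_{\rm sum}.
\end{equation}
Consider the vector functions $u_k(t)=(e_k^Tx_i(t))\,Q^{1/2}e_k$ and $v_l(t)=(e_l^Tx_j(t))\,Q^{1/2}e_l$, with the inner product $(u,v)=\int u^Tv$. The Gram matrices of the $u_k$ and of the $v_l$ are $M^{ii}$ and $M^{jj}$, and $M^{ij}_{kl}=(u_k,v_l)$. For fixed $l$ and suitable signs $z_k$,
\[
\sum_k|M^{ij}_{kl}|=\Big(\sum_kz_ku_k,\ v_l\Big)\le\sqrt{\sigma(M^{ii})}\,\sqrt{M^{jj}_{ll}} .
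\]
By the Cauchy--Schwarz inequality, $\sum_l(M^{jj}_{ll})^{1/2}\le\big(1+\frac{n-1}2\big)^{1/2}\tau_j(M^{jj})^{1/2}$. The same argument applies to $N^{ij}$, so
\[
\|M^{ij}\|_{\rm sum}+\|N^{ij}\|_{\rm sum}\le\sqrt{\tfrac{n+1}2}\,
\Big[\sqrt{\sigma(M^{ii})\tau_j(M^{jj})}+\sqrt{\sigma(N^{ii})\tau_j(N^{jj})}\Big].
\]
By Lemma~\ref{lemdiag}, the bracket is at most $2(d^+_{ii}d^+_{jj})^{1/2}$. By the Cauchy--Schwarz inequality and the same lemma, it is also at most $(d^\rs_{ii}d^\rs_{jj})^{1/2}$. Insert these bounds in \eqref{split} and use $d^+_{ij}\le d^\rs_{ij}$. Maximizing over $i,j$ gives the last two inequalities. \qed

For the orders $n=2,3$ tested in \cite{DLQ}, the theorem gives $m_\ru\le(1+\sqrt2)\,m_\rs$. No choice of data of those orders could have shown a large gap between the mixed condition numbers.

Next we isolate the effect of semidefiniteness. The proof uses the classical passage from a Gram matrix to a matrix of squared distances \cite{Sch}.

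\begin{theorem}\label{thmpsd}
For the real CARE and the real DARE with admissible data, and for all $i,j$, we have $d^\rs_{ij}\le(1+\sqrt{n/2})\,d^+_{ij}$. Consequently,
\[
m_+\ge\frac{m_\rs}{1+\sqrt{n/2}},\qquad c_+\ge\frac{c_\rs}{1+\sqrt{n/2}} .
\]
\end{theorem}
\pf Put $\rho=\sqrt{n/2}$. Write $\Delta\in\B_\rs$ as $(\Delta A,\Phi\circ G,\Theta\circ Q)$, where $\Phi$ and $\Theta$ are symmetric with entries in $[-1,1]$. Let $P=(\Theta^2)^{1/2}$, so that $P\pm\Theta\succeq0$. For $v=e_k-e_l$,
\[
0\le v^TPv\le\|v\|_2\|Pv\|_2=\|v\|_2\|\Theta v\|_2\le2\sqrt{2n}=4\rho .
\]
Hence the numbers $\widehat\Theta_{kl}=\rho-\frac12(e_k-e_l)^TP(e_k-e_l)$ lie in $[-\rho,\rho]$. Moreover $\widehat\Theta=P+TE+ET$, where $T$ is diagonal with $T_{kk}=(\rho-P_{kk})/2$. It follows that
\[
(\widehat\Theta\pm\Theta)\circ Q=(P\pm\Theta)\circ Q+TQ+QT
\]
has a nonnegative quadratic form on $\ker Q$. Construct $\widehat\Phi$ from $\Phi$ in the same way. Then both triples
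\[
\Delta_\pm=\big(\pm\Delta A,\ (\widehat\Phi\pm\Phi)\circ G,\ (\widehat\Theta\pm\Theta)\circ Q\big)
\]
belong to $(1+\rho)\B_+$, and $\Delta=\frac12(\Delta_+-\Delta_-)$. The claim follows from the linearity of $\D$. \qed

\subsection{Complex case}

For complex perturbations the dimension disappears. The reason is the familiar averaging over a phase, as in \cite[Lemma 6.3]{Rudin}.

\begin{theorem}\label{thmherm}
For the complex CARE and the complex DARE with admissible data, and for all $i,j$, we have $d^\C_{ij}\le\frac\pi2d^\rh_{ij}$. Consequently, $m_\rh\ge\frac2\pi m_\C$ and $c_\rh\ge\frac2\pi c_\C$.
\end{theorem}
\pf Parametrize $\B_\rh$ by independent variables $\zeta_\nu$ in the closed unit disk. Namely, take $\Delta A_{kl}=\zeta_\nu|A_{kl}|$, $\Delta Q_{kl}=\overline{\Delta Q_{lk}}=\zeta_\nu|Q_{kl}|$ for $k<l$, and $\Delta Q_{kk}=\frac12(\zeta_\nu+\bar\zeta_\nu)Q_{kk}$, and likewise for $G$. Then
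\[
\D_{ij}(\Delta)=\sum_\nu(\alpha_\nu\zeta_\nu+\beta_\nu\bar\zeta_\nu)
\]
with coefficients read off from \eqref{der}, and the triangle inequality gives $d^\C_{ij}\le\sum_\nu(|\alpha_\nu|+|\beta_\nu|)$. Write $\alpha_\nu=|\alpha_\nu|e^{\bfi(\phi_\nu+\psi_\nu)}$ and $\beta_\nu=|\beta_\nu|e^{\bfi(\phi_\nu-\psi_\nu)}$. Taking $\zeta_\nu=\pm e^{-\bfi\psi_\nu}$ with suitable signs, we get
\[
d^\rh_{ij}\ge\sum_\nu(|\alpha_\nu|+|\beta_\nu|)\,|\cos(\phi_\nu-\theta)|
\]
for every real $\theta$. The mean value of $|\cos|$ is $2/\pi$, so averaging over $\theta$ completes the proof. \qed

\section{Sharpness of the Bounds}\label{secsharp}

One construction serves for all three theorems. It turns a unitary matrix $K$ into a Riccati equation whose dominant sensitivities are explicit functions of $K$.

\subsection{A family of equations}

Let $K$ be unitary of order $r$, and put $K_1=I_r$ and $K_2=K$. For $\star=\C,\rh,\ru,\rs,+$, let $\Z_\star$ be the set of $r\times r$ matrices $Z$ with $\|Z\|_{\max}\le1$ that are, respectively, complex, Hermitian, real, real symmetric, or real symmetric p.s.d. Define
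\[
\lambda^\star_i=\max_{Z,Z'\in\Z_\star}\big|\tr\big((Z-Z')K_i\big)\big|,\qquad i=1,2.
\]
Thus $\lambda_1^+=r$, and $\lambda_1^\star=2r$ for the other four classes. Each $\Z_\star$ is closed under conjugate transposition, so replacing $K$ by $K^H$ does not change $\lambda_2^\star$.

\begin{lemma}\label{lemreal}
Let $n\ge2r+3$. Suppose either that $\star,\diamond\in\{\C,\rh\}$, or that $\star,\diamond\in\{\ru,\rs,+\}$ and $K$ is real, of even order, with $\det K=1$. Then, for the CARE and for the DARE,
\[
\sup\frac{m_\star}{m_\diamond}\ge\frac{\max\{\lambda^\star_1,\lambda^\star_2\}}{\max\{\lambda^\diamond_1,\lambda^\diamond_2\}},
\qquad\text{and}\qquad
\sup\frac{c_\star}{c_\diamond}\ge\frac{\lambda^\star_2}{\lambda^\diamond_2}\quad\text{if }\lambda_2^\diamond>0 .
\]
The suprema are taken over admissible data of order $n$, which are real in the second case.
\end{lemma}
\pf \emph{Step 1: a slowly damped oscillation.} Let $f_1,\dots,f_r$ be orthonormal eigenvectors of $K$, and choose distinct $\omega_1,\dots,\omega_r\in(-\pi,\pi)$. Put
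\[
\Omega=\sum_a\bfi\omega_af_af_a^H,\qquad b=\sum_af_a,\qquad w_\pm(t)=e^{-\delta t}e^{\pm t\Omega}b\quad(\delta>0).
\]
The matrix $\Omega$ is skew-Hermitian and commutes with $K$. In the real case, $K$ is orthogonally similar to a direct sum of plane rotations. We then take the $f_a$ in complex conjugate pairs with opposite $\omega_a$, which makes $\Omega$ and $b$ real. As $\delta\to0$, the quantity $2\delta\int e^{-2\delta t}e^{\bfi(\omega_a-\omega_{a'})t}$ tends to $1$ if $a=a'$ and to $0$ otherwise, under either meaning of $\int$. Hence
\begin{equation}\label{avg}
2\delta\int w_\pm w_\pm^H\to I_r .
\end{equation}

\emph{Step 2: the equation.} Let $z\in\R^n$ have ones in positions $4,\dots,2r+3$ and zeros elsewhere. Define
\[
V=\tfrac1{\sqrt2}\,[\,0_{r\times3},\ I_r,\ -I_r,\ 0\,]^T\in\R^{n\times r},\qquad
L=V+e_3b^H,\qquad R=V^T+be_1^T+Kbe_2^T .
\]
Then $RL=RV=V^TL=I_r$ and $Rz=L^Hz=0$. The matrix $A_0=L(\Omega-\delta I_r)R-(I-LR)$ therefore satisfies
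\begin{equation}\label{exp}
e^{tA_0}=e^{-\delta t}Le^{t\Omega}R+e^{-t}(I-LR).
\end{equation}
Take $A=A_0$ for the CARE and $A=e^{A_0}$ for the DARE, and let
\[
G=(2\delta)^3\gamma\,zz^T,\qquad Q=e_3e_3^T+Q_1+2\delta\gamma\,zz^T .
\]
Here $\gamma>0$, and $Q_1\succeq0$ vanishes outside its leading $2\times2$ block. Since $A$ is stable and $Q\neq0$, the data are admissible.

The vector $z$ is an eigenvector of $A$, $A^H$, $G$ and $Q$. So the equation splits into a scalar equation on the span of $z$ and a Lyapunov equation on $z^\perp$, where $F$ agrees with $A$. Also $e_i^Te^{tA_0}=e^{-t}e_i^T$ for $i=1,2$. Therefore
\begin{equation}\label{sol}
X=X_0+\kappa Q_1+\xi zz^T,\qquad X_0=\int e^{tA_0^H}e_3e_3^Te^{tA_0},\qquad\kappa=\int e^{-2t},
\end{equation}
where $\xi\ge0$ does not depend on $Q_1$.

In Steps 2 and 3, let $i,j\in\{1,2\}$. Then $x_i(t)=e^{tA_0}e_i$, and $p_i(t)$ is $X_0+\kappa Q_1$ applied to $x_i(t)$ or to $x_i(t+1)$. These vectors do not depend on $\gamma$. They lie in the span of $e_1,e_2,e_3$ and the columns of $V$, because this space contains the ranges of $L$ and $R^H$. By \eqref{exp},
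\[
x_i(t)=LK_iw_+(t)+O(e^{-t}),\qquad e^{tA_0^H}e_3=R^Hw_-(t)+O(e^{-t}),
\]
uniformly in $\delta$. So \eqref{avg} gives $2\delta\int x_jx_i^H\to LK_jK_i^HL^H$ and $2\delta X_0\to R^HR$. For the DARE, replacing $t$ by $t+1$ does not change the first limit. Since $V^TQ_1=0$, the matrices
\[
W_{ij}=2\delta\int V^Tx_jx_i^HV,\qquad W'_{ij}=(2\delta)^3\int V^Tp_jp_i^HV
\]
are independent of $Q_1$ and $\gamma$. Using $V^TL=I_r$ and $V^TR^HRL=I_r$, we conclude that
\begin{equation}\label{W}
W_{ij}\to K_jK_i^H,\qquad W'_{ij}\to K_jK_i^H\qquad(\delta\to0).
\end{equation}

\emph{Step 3: the sensitivities.} For $\Delta\in\B_\star$, write $\Delta G=(2\delta)^3\gamma\,\Phi$ and $\Delta Q=2\delta\gamma\,\Theta+\Delta Q_0$, where $|\Phi|,|\Theta|\le zz^T$ and $|\Delta Q_0|\le e_3e_3^T+|Q_1|$. Put $Z=\frac12V^T\Theta V$ and $Z'=\frac12V^T\Phi V$. On the support of $z$, the vectors $x_i$ and $p_i$ agree with $VV^Tx_i$ and $VV^Tp_i$. So \eqref{der} becomes
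\[
\D_{ij}(\Delta)=2\gamma\big(\tr(ZW_{ij})-\tr(Z'W'_{ij})\big)+\D_{ij}(\Delta A,0,\Delta Q_0).
\]
For fixed $\delta$ and bounded $Q_1$, the last term is bounded independently of $\gamma$.

Each entry of $Z$ is a signed average of four entries of $\Theta$, and similarly for $Z'$. Moreover, the range of $V$ lies in $\ker G\cap\ker Q$. Hence $Z,Z'\in\Z_\star$, also when $\star=+$. Conversely, every pair $Z,Z'\in\Z_\star$ arises from the element of $\B_\star$ with $\Theta=2VZV^T$, $\Phi=2VZ'V^T$ and $\Delta A=\Delta Q_0=0$. Together with \eqref{W}, this proves
\begin{equation}\label{lim}
\lim_{\delta\to0}\ \lim_{\gamma\to\infty}\frac{d^\star_{ij}}{2\gamma}=
\begin{cases}\lambda^\star_1,&i=j,\\ \lambda^\star_2,&i\ne j,\end{cases}
\end{equation}
and the same holds for $\diamond$. The inner limit is independent of $Q_1$ and is uniform for bounded $Q_1$.

\emph{Step 4: making these entries dominant.} For the mixed condition numbers, take $Q_1=0$. Fix a small $\delta$ and then a large $\gamma$, and scale the data by $S=\Diag(\mu,\mu,1,\dots,1)$. By \eqref{scale},
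\[
\lim_{\mu\to\infty}\frac{m_\star}{m_\diamond}=\frac{\max_{i,j\le2}d^\star_{ij}}{\max_{i,j\le2}d^\diamond_{ij}},
\]
where the right-hand side refers to the unscaled data. Now \eqref{lim} gives the first claim.

For the componentwise condition numbers, let $y=(X_0)_{12}$ and $0<\eta\le1$, and let the leading block of $\kappa Q_1$ be the p.s.d.\ matrix
\[
\begin{bmatrix}1+|y|&\eta-y\\ \eta-\bar y&1+|y|\end{bmatrix}.
\]
By \eqref{sol}, $X_{12}=X_{21}=\eta$, and no other entry of $X$ depends on $\eta$. For fixed $\delta$ and $\gamma$, all $d^\star_{kl}$ remain bounded as $\eta\to0$. Hence $\eta c_\star=\max\{d^\star_{12},d^\star_{21}\}+O(\eta)$, and likewise for $\diamond$. Choosing first $\delta$, then $\gamma$, and then $\eta$, we obtain the second claim from \eqref{lim}. \qed

\subsection{The worst-case ratios}

A skew-symmetric conference matrix of order $\ell$ is a matrix $C=-C^T$ with off-diagonal entries $\pm1$ and $C^TC=(\ell-1)I$. Paley \cite{Paley} constructed one whenever $\ell-1$ is a prime congruent to $3$ modulo $4$. Call such an $\ell$ a Paley order. By the prime number theorem for arithmetic progressions \cite{Dav}, the largest Paley order not exceeding $y$ is $(1-o(1))y$ as $y\to\infty$.

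\begin{theorem}\label{thmsharp}
For the CARE and for the DARE, the suprema over admissible real data of order $n$ satisfy, as $n\to\infty$,
\[
\sup\frac{m_\ru}{m_\rs}\sim\sqrt{\frac n2},\qquad
\sup\frac{m_\rs}{m_+}\sim\sup\frac{c_\rs}{c_+}\sim\sqrt{\frac n2},\qquad
\sup\frac{m_\ru}{m_+}\sim\sqrt{2n}.
\]
The first supremum is unchanged if $G$ and $Q$ are required to be positive definite. The suprema of $m_\C/m_\rh$ and of $c_\C/c_\rh$ over admissible complex data of order $n$ both tend to $\pi/2$.
\end{theorem}
\pf Theorems~\ref{thmsym}--\ref{thmherm} supply the upper bounds. For the lower bounds we apply Lemma~\ref{lemreal} to three matrices $K$.

(a) Let $r$ be the largest Paley order with $2r+3\le n$, and let $K=C/\sqrt{r-1}$, with $C$ a skew-symmetric conference matrix of order $r$. Then $K$ is orthogonal and skew-symmetric, so $r$ is even and $\det K=1$. We have
\[
\lambda_2^\ru=2\|K\|_{\rm sum}=2r\sqrt{r-1},\qquad \lambda_2^\rs=\lambda_2^+=0,\qquad\lambda_1^\rs=2r,\qquad\lambda_1^+=r.
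\]
Hence
\begin{equation}\label{low}
\sup m_\ru/m_\rs\ge\sqrt{r-1},\qquad \sup m_\ru/m_+\ge2\sqrt{r-1},
\end{equation}
and $r\sim n/2$. The numbers $m_\ru$ and $m_\rs$ depend continuously on the data, being maxima of continuous functions over fixed compact sets of entrywise multipliers. Replacing $G,Q$ by $G+\eta I,Q+\eta I$ with $\eta\downarrow0$ proves the statement about definite data.

(b) Let $\ell$ be the largest Paley order with $2\ell^2+3\le n$. With $C$ of order $\ell$, let $K=(C\otimes C)/(\ell-1)$. This matrix is symmetric and orthogonal, of even order $r=\ell^2$, and $\det K=1$. We have $\lambda^\rs_2=2\|K\|_{\rm sum}=2r(\ell-1)$. For $Z\in\Z_+$ we have $|\tr(ZK)|\le\|K\|_2\tr Z\le r$, so $\lambda_2^+\le2r$. Also $\lambda_2^+>0$, because $K$ is symmetric and nonzero. Thus $\sup m_\rs/m_+$ and $\sup c_\rs/c_+$ are both at least $\ell-1\sim\sqrt{n/2}$.

(c) Let $\ell=\lfloor(n-3)/8\rfloor$ and $r=4\ell$. The $4\times4$ matrix $H=\frac12\one\one^T-I_4$ is symmetric and orthogonal, with $\|H\|_{\rm sum}=8$. Let $K$ be block diagonal with blocks $e^{\bfi\pi a/\ell}H$, $a=1,\dots,\ell$. Then $\lambda_1^\C=\lambda_1^\rh=8\ell$ and $\lambda_2^\C=16\ell$. As $Z$ ranges over $\Z_\rh$, we have $\tr(ZK)=\sum_as_ae^{\bfi\pi a/\ell}$ with arbitrary real $s_a\in[-8,8]$. Comparing a Riemann sum with its integral, we get
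\[
\lambda^\rh_2=16\max_\theta\sum_{a=1}^\ell\Big|\cos\Big(\theta+\frac{\pi a}\ell\Big)\Big|=\frac{32}\pi\,\ell+O(1).
\]
Since $32/\pi>8$, both lower bounds in Lemma~\ref{lemreal} tend to $\pi/2$. \qed

If $(n-3)/2$ is a Paley order, the lower bounds in \eqref{low} are $\sqrt{(n-5)/2}$ and $\sqrt{2(n-5)}$. For these $n$, the two factors in Theorem~\ref{thmsym} are optimal up to an additive term $1+o(1)$. Note also that the mixed examples in Lemma~\ref{lemreal} have $G$ of rank one and $Q$ of rank two. Systems with one input and two outputs thus already reach the asymptotic worst case.

\section{Examples}\label{secex}

The examples in this section are evaluated analytically. In all of them $G=0$ and $A$ is stable. We write $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\medskip
\noindent{\bf Example 1} Consider the CARE with
\[
A=-I_2+\nu J,\qquad Q=\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad\nu\to\infty .
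\]
For real symmetric $C$, the solution of $A^TD+DA=-C$ is given by
\begin{equation}\label{two}
D_{11},D_{22}=\frac{C_{11}+C_{22}}4\pm\frac{C_{11}-C_{22}-2\nu C_{12}}{4(1+\nu^2)},\qquad
D_{12}=\frac{\nu(C_{11}-C_{22})+2C_{12}}{4(1+\nu^2)} .
\end{equation}
For $C=J$ the solution is $J/2$. Taking $C=Q$ gives
\[
X=I_2+\frac1{2(1+\nu^2)}\begin{bmatrix}1-\nu&1+\nu\\1+\nu&\nu-1\end{bmatrix}.
\]
For $\Delta\in\B_\rs$, the matrix $C=\Delta Q+X\Delta A+\Delta A^TX$ has $C_{11},C_{22}=O(1)$ and $C_{12}=O(\nu)$. By \eqref{two}, $d^\rs_{11},d^\rs_{22}=O(1)$ and $d^\rs_{12}=O(1/\nu)$. Hence
\[
m_\rs=O(1),\qquad c_\rs=O(1).
\]
On the other hand, $\D(0,0,J)=J/2$. Since $XJ+JX=(\tr X)J=2J$, we also have $\D(\bfi\nu J,0,0)=\bfi\nu J$. Therefore
\[
c_\ru\ge\frac{1+\nu^2}{1+\nu}\sim\nu,\qquad m_\rh\ge\frac{\nu}{\|X\|_{\max}}\sim\nu .
\]

\noindent{\bf Example 2} For the DARE, fix $0<\rho<1$. First let $0<\eta<1$ and
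\[
A=\begin{bmatrix}0&\rho&0\\-\rho&0&0\\1&1&0\end{bmatrix},\qquad
Q=\begin{bmatrix}2&\eta-1&0\\ \eta-1&2&0\\0&0&1\end{bmatrix}.
\]
For all nearby real data with this zero pattern and symmetric $Q$, we have $X_{13}=X_{23}=0$ and
\[
X_{12}=\frac{Q_{12}+A_{31}A_{32}Q_{33}}{1-A_{12}A_{21}} .
\]
At the given data $X_{12}=\eta/(1+\rho^2)$, and $d^\rs_{12}\to4/(1+\rho^2)$ as $\eta\to0$. The perturbation $\Delta Q=(1-\eta)\,\Diag(J,0)$ gives $\D=\Delta Q/(1-\rho^2)$. The diagonal entries of $X$ are at least $1$ and their sensitivities stay bounded as $\eta\to0$. Hence
\[
\liminf_{\eta\to0}\frac{c_\ru}{c_\rs}\ge\frac{1+\rho^2}{4(1-\rho^2)} .
\]

Next let $n=5$, $Q=e_5e_5^T$, $\mu>0$ and
\[
A=\begin{bmatrix}A_1&0&0\\B&0&0\\0&h&0\end{bmatrix},\qquad A_1=\rho J,\qquad
B=\begin{bmatrix}1&\mu\\0&\mu\end{bmatrix},\qquad h=[\,1,\ -1\,].
\]
For all nearby complex data with this zero pattern, $X=\Diag(X_1,\,Q_{55}h^Hh,\,Q_{55})$, where
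\[
X_1=A_1^HX_1A_1+Q_{55}\,g^Hg,\qquad g=hB .
\]
At the given data $g=[1,0]$. The only part of $\D$ that grows with $\mu$ comes from the first-order change of $g_2$. This change is $4\mu\zeta$, where $\zeta$ ranges over $[-1,1]$ for $\B_\rs$ and over the closed unit disk for $\B_\rh$. It affects only $\D_{12}=\overline{\D_{21}}$, and contributes
\[
4\mu\Big(\frac{\operatorname{Re}\zeta}{1+\rho^2}+\bfi\,\frac{\operatorname{Im}\zeta}{1-\rho^2}\Big)
\]
to $\D_{12}$. Consequently $m_\rh/m_\rs\to(1+\rho^2)/(1-\rho^2)$ as $\mu\to\infty$.

\medskip
In Example 2 we may take $\rho$ as close to $1$ as we wish. Also, adjoining a stable diagonal block to $A$, and zero blocks to $G$ and $Q$, changes none of the condition numbers. Examples 1 and 2 therefore prove the following theorem.

\begin{theorem}\label{thmunb}
On admissible real data of a fixed order $n$, the ratio $c_\ru/c_\rs$ is unbounded if $n\ge2$ for the CARE and if $n\ge3$ for the DARE. The ratio $m_\rh/m_\rs$ is unbounded if $n\ge2$ for the CARE and if $n\ge5$ for the DARE.
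\end{theorem}

At real data, the complex mixed condition numbers defined in \cite{DLQ} equal $m_+\le m_\rs$. The large values of $m_\rh$ above are produced by perturbing $A$ alone. The second gap is thus due entirely to the separation of real and imaginary parts.

The equations of Section~\ref{secsharp} are badly scaled. Our last example shows that a gap of order $\sqrt n$ also occurs for well-scaled data.

\medskip
\noindent{\bf Example 3} Let $r$ be a power of $2$ and $n=4r+2$. Split the indices $3,\dots,n$ into four groups of size $r$, and let $u_1,\dots,u_4$ be their indicator vectors divided by $\sqrt r$. Let $H$ be an orthogonal matrix of order $r$ with entries $\pm1/\sqrt r$. Consider the DARE with
\[
A=(u_1+u_3)e_1^T+(u_2+u_4)e_2^T+u_4u_1^T-u_3u_2^T,\qquad
Q=\Diag\Big(I_{2r+2},\begin{bmatrix}I_r&H/2\\H^T/2&I_r\end{bmatrix}\Big).
\]
Here $\|\,|A|\,\|_2\le2$, $\|A^2\|_2=1$, $A^3=0$ and $\frac12I\preceq Q\preceq\frac32I$. So $\frac12I\preceq X\preceq9I$.

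The contributions of $\Delta A$ and of the diagonal of $\Delta Q$ to \eqref{der} are bounded by an absolute constant. The rest of $\Delta Q$ contributes at most
\[
\frac1{2\sqrt r}\sum_{t=0}^2\|x_i(t)\|_1\|x_j(t)\|_1 .
\]
This is $O(1)$ unless $i,j\le2$, because $\|x_i(t)\|_1\le1$ for $i\ge3$ and $\|x_i(t)\|_1\le2\sqrt r$ for $i\le2$.

The nonzero terms of the sequence $x_1$ are $e_1,\ u_1+u_3,\ u_4$, and those of $x_2$ are $e_2,\ u_2+u_4,\ -u_3$. On the last two groups, $\sum_tx_ix_j^T$ therefore equals $u_3u_3^T+u_4u_4^T$ for $i=j\le2$, and $\pm(u_3u_4^T-u_4u_3^T)$ for $\{i,j\}=\{1,2\}$. So for $i,j\le2$ the off-diagonal entries of a symmetric $\Delta Q$ contribute nothing, while those of a general real $\Delta Q$ can contribute $\sqrt r$ to $\D_{12}$. Thus
\[
m_+\le m_\rs=O(1),\qquad m_\ru\ge\frac{\sqrt r}9=\frac{\sqrt{n-2}}{18}.
\]

\section{Concluding Remarks}\label{secend}

We have measured the largest possible effect of each of the three restrictions that \cite{DLQ} places on componentwise perturbations. For the mixed condition number of a real CARE or DARE, symmetry and semidefiniteness can each gain a factor asymptotic to $\sqrt{n/2}$, and together a factor asymptotic to $\sqrt{2n}$, but no more. Hermitian symmetry alone gains at most $\pi/2$. On the other hand, the real structured componentwise condition number, and the mixed condition number with separated real and imaginary parts, can be smaller than their unrestricted counterparts by an arbitrary factor, already for a CARE of order two. We have not determined the exact values of the finite suprema for fixed $n$, nor whether the orders $3$ and $5$ for the DARE in Theorem~\ref{thmunb} are the smallest possible.

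\end{document}
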